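\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Linear Queries Under Multiparty Differential Privacy:\\ Error versus One-way Communication for Every Workload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $k$ parties holds $n$ items from a universe of size $u$ and sends one-way messages to an aggregator under pure $\varepsilon$-multiparty differential privacy, with $\varepsilon\le1$. For every workload of $d$ linear queries and every communication budget, we determine the optimal root-mean-square error of the worst query, up to $\log^{O(1)}(kndu)$ factors in the error and the budget. We do so for both static data and streams. The answer is an explicit formula in a factorization norm of the workload.

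For one-shot point queries, Huang, Qiu, Yi and Cormode showed that only the tighter of the privacy and communication constraints matters. Our formula identifies the additional term that appears in general. For Hadamard queries, this term can raise the communication per party from $O(\log n)$ bits without privacy to $\tilde\Theta(n)$ bits with privacy, at the same accuracy up to logarithmic factors. For one-way protocols and large universes, the formula also settles the high-privacy case of streaming frequency estimation, which they left open. Our protocols are not computationally efficient.
\end{abstract}

\section{Introduction}
When data is spread over many devices or institutions, an aggregator that wants statistics of the whole faces two limits. The parties must protect the individuals in their datasets, and they can send only a few bits. Huang, Qiu, Yi and Cormode \cite{HQYC} studied both limits for frequency estimation. They found that in the one-shot setting the optimal error is essentially the larger of the errors forced by each limit alone. The same phenomenon had been observed for mean and frequency estimation with one item per party \cite{CKO}.

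Frequencies are one of many workloads of linear queries, which also include range counts, marginals, means and losses of classifiers. Is communication efficiency always free under privacy? If not, what does it cost? This paper answers both questions, for one-way protocols and $\varepsilon\le1$, by finding the trade-off for every workload.

\subsection{Problem Formulation}
\subsubsection{Multiparty Differential Privacy}
Party $i\in[k]$ holds $n$ items from $[u]$, described by a frequency vector $x_i\in\mathbb N^u$. We use the one-way model in which the protocols of \cite{HQYC} operate. There is a public random string $R$. Party $i$ computes a possibly empty bit string $M_i$ from $x_i$, $R$ and its own coins. The aggregator sees the transcript $(R,M_1,\dots,M_k)$. The protocol satisfies \emph{$\varepsilon$-multiparty differential privacy} ($\varepsilon$-MDP) if, for every $i$ and $R$, replacing one item of party $i$ changes the probability of each value of $M_i$ by a factor of at most $e^\varepsilon$. Throughout, $0<\varepsilon\le1$. The cases $n=1$ and $k=1$ are non-interactive local privacy and central privacy.

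The \emph{cost} of a protocol is the maximum over inputs of $\sum_i\E|M_i|$. We write the budget as $ks$, where $s>0$ need not be an integer.

\subsubsection{Linear Queries}
A \emph{workload} is a matrix $W\in\R^{d\times u}$ with rows $W_q$. The aggregator outputs an estimate $\tilde y$ of $y=W\sum_ix_i$. The \emph{error} is the maximum, over inputs and queries $q$, of $(\E(\tilde y_q-y_q)^2)^{1/2}$. High-probability guarantees are discussed after Theorem~\ref{thm:main}.

Since $n$ is public, subtracting the first column of $W$ from all columns does not change the problem. We therefore assume that the first column is zero, and call item $1$ the \emph{dummy}. We also assume $W\ne0$. The notation $\tO,\tilde\Omega,\tilde\Theta$ hides fixed powers of $\log(2kndu)$ and nothing else.

\subsection{Our Results and Prior Work}
\subsubsection{One-shot Protocols}
Write $\|A\|_\infty$ for the largest absolute entry of a matrix $A$. The norm $\gamma_2(A)$ is the least $\gamma$ such that $A=UV$, where the rows of $U$ have Euclidean norm at most $\gamma$ and the columns of $V$ have Euclidean norm at most $1$. For a distribution $\mu$ on $[u]$, a vector $f\in\R^u$ and $t\ge1$, put
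\[
\|f\|_\mu=\Big(\sum_j\mu_jf_j^2\Big)^{1/2},\qquad \|f\|_{\mu,t}=\max\{\sqrt t\,\|f\|_\mu,\ \|f\|_\infty\}.
\]
For a matrix $B$, let $\|B\|_{\mu,t}=\max_q\|B_q\|_{\mu,t}$. Our results are stated in terms of the norm
\[
\Gamma_{\kappa,t}(A)=\max_\mu\ \min_{A=S+B}\left\{\frac{\gamma_2(S)}{\sqrt\kappa}+\|B\|_{\mu,t}\right\},\qquad \kappa>0,\ t\ge1.
\]
The part $S$ will be answered with noise that averages out over the parties. The part $B$ will cause a bias that does not average out.

Set $m=\max\{1,\varepsilon n\}$ and $\rho=\min\{1,\varepsilon n\}$, so that $n/m=\rho/\varepsilon$. Write $\bar s=\max\{1,s\}$. For $0<s\le m$ and a matrix $L$, let
\begin{equation}\label{eq:terms}
T_1=\frac{\sqrt k}{\varepsilon}\gamma_2(L),\qquad
T_2=n\sqrt{\frac{k}{s\bar s}}\;\Gamma_{1,\bar s}(W-L),\qquad
T_3=\frac{kn}{m}\,\Gamma_{k\rho^2s/m,\;m}(W-L),
\end{equation}
and define
\[
\Phi(s)=\min\Big\{kn\|W\|_\infty,\ \min_{\rank L\le s}(T_1+T_2+T_3)\Big\}.
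\]
For $s>m$, let $\Phi(s)=\Phi(m)$. Our main result is Theorem~\ref{thm:main}, in which $C$ is an absolute constant:
\begin{quote}\itshape
For every $W,k,n,s$ and $\varepsilon\le1$, some one-way $\varepsilon$-MDP protocol has cost $\tO(ks)$ and error $\tO(\Phi(s))$. Every one-way $\varepsilon$-MDP protocol of cost at most $ks$ has error $\tilde\Omega(\Phi(Cs))$.
\end{quote}
In particular, with unlimited one-way communication the optimal error is
\begin{equation}\label{eq:unlimited}
\tilde\Theta\Big(\frac{kn}{m}\,\Gamma_{k\rho^2,m}(W)\Big).
\end{equation}

The three terms are easiest to read when $1\le s\le\varepsilon n$. A part $L$ of rank $s$ fits in the budget, and $T_1$ is the noise needed to protect it. The term $T_2$ does not involve $\varepsilon$: it is the error of compressing each dataset to about $s$ items. The two constraints meet in $T_3$. Comparing with \eqref{eq:unlimited}, the relative error $T_3/(kn)$ is the best that $ks/(\varepsilon n)$ parties could achieve for $W-L$ with unlimited communication. Outside a low-rank part, then, a communication budget effectively reduces the number of parties over which the privacy noise is averaged.

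For point queries, $T_3$ is hidden by $T_2$ in this range, and we recover the bound of \cite{HQYC}. For the $d\times d$ Hadamard workload, with $1\le s\le\min\{\varepsilon n,cd\}$ and $c$ a small constant, the optimal error at cost $\tilde\Theta(ks)$ is
\begin{equation}\label{eq:had}
\tilde\Theta\left(n\sqrt{k/s}+\sqrt{n/\varepsilon}\cdot\min\big\{\sqrt{kd/s},\,k\big\}\right).
\end{equation}
Take $\varepsilon=1$ and $k=d=n^2$. Without privacy, one sampled item per party gives error $O(n^2)$. With privacy, error $\tO(n^2)$ is still attainable, but it takes $\tilde\Theta(n)$ bits per party.

Earlier results for general workloads concern the two ends of the model, with unlimited communication. For $n=1$, Edmonds, Nikolov and Ullman \cite{ENU} characterized non-interactive local privacy by the approximate $\gamma_2$ norm, to which \eqref{eq:unlimited} then reduces. For $k=1$, the error has been related to the discrepancy and spectra of small submatrices \cite{NTZ,Nik,NTU}. Without privacy, Huang and Yi \cite{HY} connected communication to discrepancy. We know of no earlier characterization, for all workloads, under both constraints.

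\subsubsection{Streaming Protocols}
Now let the items arrive over $n$ time steps, and require an answer after each step. Write $\Phi_\ell$ for $\Phi$ with $n$ replaced by $\ell$. Theorem~\ref{thm:stream} shows that the optimal one-way trade-off, up to polylogarithmic factors in error and cost, is
\begin{equation}\label{eq:psi}
\Psi(s)=\max\{\Phi_\ell(s\ell/n):\ \ell\le n\text{ a power of two}\}.
\end{equation}
For point queries and $s<n$, the protocol of \cite{HQYC} has error $\tO(n\sqrt k/(s\varepsilon))$ at cost $\tO(ks)$. Its optimality for $\varepsilon=o(1)$ was left open. If $u>2n$, $1\le s\le n$ and $\varepsilon n\sqrt k\ge1$, we show that the optimal one-way error is
\begin{equation}\label{eq:streamfreq}
\tilde\Theta\left(\frac{n\sqrt k}{s}+\frac{\sqrt k}{\varepsilon}+\min\left\{\Big(\frac{k^2n}{s\varepsilon^2}\Big)^{1/3},\ \frac1\varepsilon\sqrt{\frac{kn}{s}}\right\}\right).
\end{equation}
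At $s=\varepsilon n$ and $k=\varepsilon^{-3}$ this is $\sqrt k\,\varepsilon^{-3/2}$. The earlier protocol gives $\sqrt k\,\varepsilon^{-2}$, while each constraint alone forces only $\sqrt k\,\varepsilon^{-1}$. Unlike \cite{HQYC}, we do not bound time, space or public randomness. Our lower bounds are not claimed for interactive protocols.

\subsection{Other Related Work}
Fitzsimons \cite{Fit} and Zou \cite{Zou} obtained the square-root error rate for bounded queries under pure central privacy. Lemma~\ref{lem:fact} applies a version of Zou's smoothing argument to the Gaussian factorization mechanism \cite{NTZ,ENU}. Lemma~\ref{lem:ref} combines the exponential mechanism \cite{MT}, in the form of posterior sampling \cite{WFS}, with multiplicative updates \cite{HR}. What we need beyond these works is that the queries being tested may depend on the distribution being selected.

Compressing private messages to about $\varepsilon n$ bits goes back to McGregor et al.\ \cite{MMP}, and we use the coding scheme of Shah et al.\ \cite{Shah}. The lower bound uses the determinant method of \cite{MNT} and maximal-volume submatrices \cite{GT}. It also uses the idea from \cite{ENU} of turning a dual solution into pairs of input distributions. The dyadic decomposition of a stream is from \cite{DNPR,CSS}.

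\section{Preliminaries}
\subsection{Differential Privacy and Messages}
We use composition, post-processing and group privacy \cite{DR}. The distribution $\mathrm{Geom}(a)$, for $a>1$, gives each integer $l$ probability proportional to $a^{-|l|}$. It has mean zero and variance $2a/(a-1)^2$.

Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats. A nonnegative integer variable of mean $a$ has entropy at most $a+a\ln(1+1/a)$. Apply this to the message lengths and use concavity. Under any input distribution, a protocol of cost at most $ks$ then satisfies
\begin{equation}\label{eq:entropy}
\textstyle\sum_i\mathsf H(M_i)\le ks\ln\big(2e(1+1/s)\big).
\end{equation}
When we combine several messages into one, we label and delimit only the nonempty ones, so empty messages remain free.

\subsection{Factorization Norms}
For distributions $\nu$ on the rows and $\mu$ on the columns, let $A^{\nu,\mu}$ have entries $\sqrt{\nu_q\mu_j}A_{qj}$. We need two known facts. The first is semidefinite duality for $\gamma_2$.

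\begin{lemma}[\cite{LSS}]\label{lem:dual}
We have $\gamma_2(A)=\max_{\nu,\mu}\|A^{\nu,\mu}\|_{\tr}$, where $\|\cdot\|_{\tr}$ is the sum of the singular values. If $\ip YS\le\gamma_2(S)$ for all $S$, then $Y=Z^{\nu,\mu}$ for some $\nu,\mu$ and some $Z$ of operator norm at most $1$.
\end{lemma}

\begin{lemma}[\cite{MNT}]\label{lem:disc}
For every $A\in\R^{d\times h}$ there is $\omega\in\{\pm1\}^h$ with $\|A\omega\|_\infty=O(\sqrt{\log 2d})\,\gamma_2(A)$.
\end{lemma}

The following properties are immediate from the definition and $\|S\|_\infty\le\gamma_2(S)$. We use them without comment. The norm $\Gamma_{\kappa,t}$ is non-increasing in $\kappa$ and non-decreasing in $t$. For $a\ge1$,
\begin{gather*}
\Gamma_{\kappa/a,t}\le\sqrt a\,\Gamma_{\kappa,t},\qquad \Gamma_{\kappa,at}\le\sqrt a\,\Gamma_{\kappa,t},\qquad \Gamma_{1,1}(A)=\|A\|_\infty,\\
\Gamma_{\kappa,t}(A)\le\min\{\gamma_2(A)/\sqrt\kappa,\ \sqrt t\,\|A\|_\infty\}.
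\end{gather*}

\begin{lemma}\label{lem:phi}
(a) $\Phi$ is non-increasing. (b) With $\Phi_*=\frac{kn}m\Gamma_{k\rho^2,m}(W)$, we have $\|W\|_\infty\le\Phi_*\le\Phi(m)\le2\Phi_*$. (c) Replacing $\varepsilon$ by $\varepsilon/h$, where $h\ge1$, multiplies $\Phi(s)$ by at most $2h^2$.
\end{lemma}
\begin{proof}
(a) For fixed $L$, each term of \eqref{eq:terms} is non-increasing in $s$.

(b) The first inequality follows from $m\le n$ and $\Gamma_{k\rho^2,m}\ge\Gamma_{1,1}/\sqrt k$. At $s=m$, the triangle inequality gives $\Phi_*\le T_1+T_3$ for every $L$. Also $\Phi_*\le kn\|W\|_\infty$. For $L=0$ we have $T_2\le T_3=\Phi_*$.

(c) The new parameters satisfy $m/h\le m'\le m$ and $\rho'\ge\rho/h$. If $s\le m'$, each term of \eqref{eq:terms} grows by at most $h^2$. The same is true of $\Phi_*$, which by (a) and (b) covers $s>m'$.
\end{proof}

\section{One-shot Linear Queries}
The protocol rests on a division of labor. Each party privately computes a synthetic dataset and a correction that removes most of its bias. The synthetic dataset can be compressed to any size without adding bias. The correction takes about $m$ bits, so only a random fraction of the parties send it. Section~\ref{sec:blocks} constructs these objects, Section~\ref{sec:protocol} gives the protocol, and Section~\ref{sec:lower} shows that it is optimal.

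\subsection{Building Blocks}\label{sec:blocks}
Here $x$ is the frequency vector of a single party, and $\varepsilon_0=\varepsilon/5$.

\begin{lemma}\label{lem:fact}
For every $S\in\R^{d\times u}$ there is an $\varepsilon_0$-DP message, of expected length $\tO(\rank S)$, that encodes a vector $z$ with $\E z=Sx$ and $\E\|z-Sx\|_\infty^2=\tO(\gamma_2(S)^2/\varepsilon^2)$.
\end{lemma}
\begin{proof}
Take an optimal factorization $S=UV$. After projecting the columns $v_j$ of $V$ onto the row space of $U$ and restricting to their span, the inner dimension is $\rank S$. Let $g$ be a standard Gaussian vector, and let $\xi_1,\dots,\xi_u$ be independent $\mathrm{Geom}(u+1)$ variables. Let $p$ be the density of $g+V\xi$.

Shifting $\xi_j$ by one shows that $p(w\pm v_j)\le(u+1)p(w)$ for all $w$. The function $\theta\mapsto\ln p(w+\theta v_j)+\theta^2\|v_j\|_2^2/2$ is the logarithm of a sum of exponentials of affine functions, so it is convex. Hence
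\[
\ln p(w+\theta v_j)\le\ln p(w)+|\theta|\big(\ln(u+1)+\tfrac12\big)\qquad\text{for }|\theta|\le1.
\]
With $\sigma=(2\ln(u+1)+1)/\varepsilon_0$, the vector $Vx/\sigma+g+V\xi$ is therefore $\varepsilon_0$-DP.

Round its coordinates independently and without bias to adjacent integers, and send the result $w$. Each coordinate has expected magnitude $O(n)$, so it takes $O(\log2n)$ bits in expectation. Decode $z=\sigma Uw$. If $\zeta$ is the rounding error, then $z-Sx=\sigma(Ug+U\zeta+S\xi)$, which has mean zero. The coordinates of $Ug$ and $U\zeta$ are subgaussian with parameter $\gamma_2(S)$. Finally $\|S\xi\|_\infty\le\gamma_2(S)\|\xi\|_1$, and $\E\|\xi\|_1^2=O(1)$ because $\E|\xi_j|\le\E\xi_j^2\le4/u$.
\end{proof}

The split $A=S+B$ in the definition of $\Gamma$ depends on $\mu$. A party must therefore privately find a $\mu$ that predicts its data on the queries $B$ belonging to that same $\mu$. The next lemma resolves this circularity.

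\begin{lemma}\label{lem:ref}
Assign to every distribution $\mu$ on $[u]$ an arbitrary matrix $B^\mu\in\R^{d\times u}$ with $\|B^\mu\|_{\mu,m}\le1$. There is an $\varepsilon_0$-DP mechanism with countable range whose output $\mu$ satisfies $\E\|B^\mu(x-n\mu)\|_\infty^2=\tO(n^2/m^2)$.
\end{lemma}
\begin{proof}
If $m=1$, any fixed $\mu$ works. Suppose $m=\varepsilon n$. Build an infinite $2d$-ary tree whose nodes $v$ carry distributions $\mu(v)$. The root carries the uniform distribution. A node carrying $\mu$ has one child for each of the $2d$ signed rows $f=\pm B^\mu_q$, and this child carries
\[
\mu'_j=\Big(1-\frac1{2n}\Big)\frac{\mu_je^{f_j}}{\sum_l\mu_le^{f_l}}+\frac1{2nu}.
\]
Let $\eta=\varepsilon_0/(2\ln(2nu))$. Select a node with probability proportional to
\[
w_x(v)=(4d)^{-\mathrm{depth}(v)}\prod_j\mu(v)_j^{\eta x_j},
\]
and output its distribution. The total weight is at most $2$. Since $1/(2nu)\le\mu(v)_j\le1$, replacing an item changes each weight by a factor of at most $e^{\varepsilon_0/2}$. So the mechanism is $\varepsilon_0$-DP.

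For each signed row $f$ we have $\|f\|_\infty\le1$ and $\|f\|_\mu^2\le1/m$. Thus $\ln\sum_l\mu_le^{f_l}\le\ip f\mu+1/m$. Using $\eta\le1$ and $\eta n\le m$, the corresponding child $v'$ of $v$ satisfies
\[
\frac{w_x(v')}{w_x(v)}\ge\frac1{4d}\Big(1-\frac1{2n}\Big)^{\eta n}e^{\eta\ip f{x-n\mu}-\eta n/m}\ge\frac{e^{\eta\ip f{x-n\mu}}}{8ed}.
\]
For each $v$, take a child that maximizes $\ip f{x-n\mu}$. Different nodes have different children, so these children together weigh no more than the whole tree. This gives
\[
\E\exp\big(\eta\|B^\mu(x-n\mu)\|_\infty\big)\le8ed.
\]
The second moment is thus $O(\eta^{-2}\log^22d)=\tO(n^2/m^2)$.
\end{proof}

\begin{lemma}\label{lem:est}
Let $A\in\R^{d\times u}$, $1\le k'\le k$ and $G=\frac nm\Gamma_{k'\rho^2,m}(A)$. With public randomness, there is a $4\varepsilon_0$-DP message of $\tO(m)$ bits that encodes a vector $z$ with
\[
\|\E z-Ax\|_\infty=\tO(G),\qquad \E\|z-Ax\|_\infty^2=\tO(k'G^2).
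\]
\end{lemma}
\begin{proof}
For each $\mu$, fix an optimal split $A=S^\mu+B^\mu$. Then $\gamma_2(S^\mu)/\varepsilon\le\sqrt{k'}G$ and $\|B^\mu\|_{\mu,m}\le mG/n$. Select $\mu$ by Lemma~\ref{lem:ref}, after rescaling. Estimate $S^\mu x$ by Lemma~\ref{lem:fact}, and add $nB^\mu\mu$. The result differs from $Ax$ by $-B^\mu(x-n\mu)$ plus noise of conditional mean zero. It satisfies both bounds and is $2\varepsilon_0$-DP. Call its law $p_x$.

To compress it, fix an input $x^0$ and let $h=p_x/p_{x^0}$. Group privacy gives $e^{-m}\le h\le e^m$. The public string contains $K=\lceil4k^2e^{4m}\rceil$ independent samples $z^1,\dots,z^K$ from $p_{x^0}$. The party sends an index $l$ drawn with probability proportional to $h(z^l)$. This takes $O(m+\log k)$ bits and is $4\varepsilon_0$-DP for every public string.

The selected sample equals $z$ with probability $p_x(z)\E[1/\bar h]$, where $\bar h=(h(z)+\sum_{l\ge2}h(z^l))/K$. We have $\bar h\ge e^{-m}$, and $\E|\bar h-1|\le2e^m/\sqrt K$ since $\E h(z^l)=1$. Hence $|\E[1/\bar h]-1|\le1/k$. The second moment at most doubles, and the bias grows by $\tO(\sqrt{k'}G/k)$.
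\end{proof}

The last building block is the standard halving construction of a coreset (see, e.g., \cite{HY}). It is not private.

\begin{lemma}\label{lem:core}
For every $A\in\R^{d\times u}$ and $t\ge1$, there is a message of $\tO(t)$ bits that encodes a random vector $c$ with $\E c=x$ and, always, $\|A(c-x)\|_\infty=\tO(\frac nt\Gamma_{1,t}(A))$.
\end{lemma}
\begin{proof}
Keep a multiset of items of equal weight, starting from $x$ with weight $1$. Suppose it has $h>t$ items, so their weight is at most $n/h$. Let $\mu$ be their empirical distribution. For any $B$, the rows of the $d\times h$ matrix formed by their columns have Euclidean norm $\sqrt h\|B_q\|_\mu$. So their columns in $A$ form a matrix with $\gamma_2$ at most $\Gamma_{1,h}(A)\le\sqrt{h/t}\,\Gamma_{1,t}(A)$.

If $h$ is odd, move one item to the output with its current weight. Pair the other items, and apply Lemma~\ref{lem:disc} to the differences of paired columns. The signs divide the items into two halves, with one item of each pair in each half. Keep a uniformly random half and double its weight. This step is unbiased and changes the answers by $\tO(\frac nh\sqrt{h/t}\,\Gamma_{1,t}(A))=\tO(\frac nt\Gamma_{1,t}(A))$.

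After at most $\log_2n$ steps, at most $t$ items remain, and we output them too. The output has at most $t+\log_2n$ items, with weights that are powers of two.
\end{proof}

\subsection{The Protocol}\label{sec:protocol}
Fix $1/k\le s\le m$ and a matrix $L$ of rank at most $s$. Let $A=W-L$, $p=s/m$, $p'=s/\bar s$ and $k'=\max\{1,kp\}$. The parties use independent parts of the public string.

\paragraph{Algorithm on Each Party.} Party $i$ does the following.
\begin{enumerate}
\item Send an estimate $a_i$ of $Lx_i$, using Lemma~\ref{lem:fact}. Nothing is sent if $L=0$.
\item Compute, without sending it, the message of Lemma~\ref{lem:est} for $A$ and $k'$. Let $z_i$ be the vector it encodes. Let $\hat x_i$ be the frequency vector of $n$ items that minimizes $\|z_i-A\hat x_i\|_\infty$, with ties broken by a fixed rule.
\item With probability $p'$, send a coreset $c_i$ of $\hat x_i$, using Lemma~\ref{lem:core} with $t=\bar s$.
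\item Independently, with probability $p$, send the message of step 2.
\end{enumerate}

\paragraph{Privacy Guarantee.} Steps 1 and 2 are $\varepsilon_0$-DP and $4\varepsilon_0$-DP. Steps 3 and 4 are post-processing. The protocol is therefore $\varepsilon$-MDP.

\paragraph{Communication.} Each party sends $\tO(\rank L+p'\bar s+pm)=\tO(s)$ bits in expectation.

\paragraph{Algorithm on Aggregator.} Let $\chi_i'$ and $\chi_i$ indicate whether party $i$ sent in steps 3 and 4. If $\chi_i=1$, the aggregator can compute $z_i$ and $\hat x_i$. It outputs
\[
\tilde y=\sum_i\Big(a_i+\frac{\chi_i'}{p'}Ac_i+\frac{\chi_i}{p}(z_i-A\hat x_i)\Big).
\]

\paragraph{Accuracy.} Given $z_i$, the last two terms of summand $i$ have total mean $z_i$. So each query has bias $\tO(kG)$, with $G$ as in Lemma~\ref{lem:est}.

We next bound the variance of one coordinate of summand $i$. The estimate $a_i$ contributes $\tO(T_1^2/k)$, and $z_i$ contributes $\tO(k'G^2)$. Since $\|z_i-A\hat x_i\|_\infty\le\|z_i-Ax_i\|_\infty$, the sampling in step 4 contributes $\tO(k'G^2/p)$. Step 3 contributes $\tO(T_2^2/k)$. For $s\ge1$ this is Lemma~\ref{lem:core}, and for $s<1$ it follows from $p'=s$ and $\|Ac_i\|_\infty=\tO(n\Gamma_{1,1}(A))$. The summands are independent and $k\le k'/p$, so the squared error is
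\[
\tO\big(T_1^2+T_2^2+kk'G^2/p\big).
\]
If $kp\ge1$, the last term equals $T_3^2$. If $kp<1$, then $m>ks\ge1$, so $\rho=k'=1$. In that case $\Gamma_{1,m}^2\le(m/\bar s)\Gamma_{1,\bar s}^2$ shows that the last term is at most $T_2^2$.

We have not used that the first column of $W$ is zero, so we obtain the following.

\begin{theorem}\label{thm:upper}
Let $W\in\R^{d\times u}$ be any matrix, $\varepsilon\le1$, $1/k\le s\le m$ and $\rank L\le s$. The protocol above is one-way and $\varepsilon$-MDP, with cost $\tO(ks)$ and error $\tO(T_1+T_2+T_3)$.
\end{theorem}

\subsection{A Matching Lower Bound}\label{sec:lower}
From a protocol of error $\alpha$ we will extract a matrix $L$ for which $T_1$ and $T_2$ are $\tO(\alpha)$. We then bound $T_3$ by a testing argument.

\subsubsection{Duality and Determinants}
\begin{lemma}\label{lem:witness}
Let $N$ be a seminorm on $\R^u$, let $\kappa>0$ and let $A\in\R^{d\times u}$. There are distributions $\nu$ on $[d]$ and $\mu'$ on $[u]$, and vectors $\delta_q$ supported on the support of $\mu'$, such that for all $q$ and $f$,
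\[
|\ip{\delta_q}f|\le N(f),\qquad \E_{q\sim\nu}\ip{\delta_q}f^2\le\|f\|_{\mu'}^2/\kappa,
\]
and $2\,\E_{q\sim\nu}\ip{\delta_q}{A_q}=\inf_{A=S+B}\{\gamma_2(S)/\sqrt\kappa+\max_qN(B_q)\}$.
\end{lemma}
\begin{proof}
The infimum is a seminorm of $A$. By Hahn--Banach, it equals $\ip YA$ for some $Y$ with $\ip YS\le\gamma_2(S)/\sqrt\kappa$ and $\ip YB\le\max_qN(B_q)$ for all $S,B$. The second condition says that $\sum_qN^*(Y_q)\le1$, where $N^*$ is dual to $N$. The first gives $Y=Z^{\nu',\mu'}/\sqrt\kappa$ with $\|Z\|_{\mathrm{op}}\le1$, by Lemma~\ref{lem:dual}. Choose a distribution with $2\nu_q\ge\nu'_q+N^*(Y_q)$, and set $\delta_q=Y_q/(2\nu_q)$, or $\delta_q=0$ if $\nu_q=0$. Then $N^*(\delta_q)\le1$, and the second inequality follows from $\nu_q'\le2\nu_q$.
\end{proof}

For an integer $r\ge1$, let $D_r(A)$ be the maximum of $|\det Q|^{1/a}$ over all $a\times a$ submatrices $Q$ of $A$ with $1\le a\le r$.

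\begin{lemma}\label{lem:det}
(a) $\Gamma_{1,r}(A)=O(\log2r)\,D_r(A)$.
(b) If $\rank L\le r$, then $\gamma_2(L)=O(\log2r)(D_r(A)+D_r(A-L))$.
\end{lemma}
\begin{proof}
Let $D=D_r(A)$. For any $\nu,\mu$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A^{\nu,\mu}$, padded with zeros. Let $e_a$ be the $a$-th elementary symmetric polynomial in their squares. By Cauchy--Binet, $e_a$ is the sum of the squared $a\times a$ minors of $A^{\nu,\mu}$. Thus $e_a\le D^{2a}/(a!)^2$ for $a\le r$. On the other hand, $e_a\ge\sigma_a^{2a}$. Also $r!\,e_r\ge(\sum_{a\ge r}\sigma_a^2)^r$, as one sees by choosing $r$ distinct indices in turn. Therefore
\begin{equation}\label{eq:sv}
\sigma_a\le eD/a\quad(a\le r),\qquad \sum_{a\ge r}\sigma_a^2\le eD^2/r.
\end{equation}
The sum of the $r$ largest singular values is a norm, and it equals the trace norm on $L^{\nu,\mu}$. So (b) follows from \eqref{eq:sv} and Lemma~\ref{lem:dual}.

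For (a), fix $\mu$. Any split $A=S+B$ has $\|B\|_\infty\le D+\gamma_2(S)$. It thus suffices to bound the infimum in Lemma~\ref{lem:witness} for $\kappa=1$ and $N(f)=\sqrt r\|f\|_\mu$. Put $\bar\mu=(\mu+\mu')/2$ and $Z_{qj}=\sqrt{\nu_q/\bar\mu_j}\,\delta_q(j)$, with $Z_{qj}=0$ if $\bar\mu_j=0$. The two inequalities of that lemma give $\|Z\|_F\le\sqrt{2r}$ and $\|Z\|_{\mathrm{op}}\le\sqrt2$. Splitting $A^{\nu,\bar\mu}$ after its $r$-th singular value,
\[
\E_\nu\ip{\delta_q}{A_q}=\ip Z{A^{\nu,\bar\mu}}\le\sqrt2\sum_{a\le r}\sigma_a+\sqrt{2r}\Big(\sum_{a>r}\sigma_a^2\Big)^{1/2}=O(D\log2r).\qedhere
\]
\end{proof}

\subsubsection{Finding the Low-rank Part}
\begin{lemma}\label{lem:lowrank}
Suppose a one-way $\varepsilon$-MDP protocol for $W$ has cost at most $ks$ and error $\alpha$.
\begin{enumerate}
\item[(a)] $D_{\lfloor m\rfloor}(W)=O(\alpha m/(n\sqrt k))$.
\item[(b)] If $r=\lceil20\bar s\rceil\le n/2$, there is a matrix $L$ of rank less than $r$, with zero first column, such that $D_r(W-L)=O(\alpha r/(n\sqrt k))$.
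\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q=W_{I,J}$ be a nonsingular $t\times t$ submatrix, and let $b$ be an integer with $bt\le n$. Give each party an independent uniform $\omega_i\in\{\pm1\}^J$. The party holds $b$ copies of each $j\in J$ with $\omega_{ij}=1$, and dummies otherwise. Given the transcript $\Pi$, the $\omega_i$ remain independent. Let $\Sigma=\frac1k\sum_i\E\,\mathrm{Cov}(\omega_i\mid\Pi)$. No estimator beats the posterior mean, so
\begin{equation}\label{eq:post}
t\alpha^2\ge\tfrac14kb^2\tr(Q\Sigma Q^\top).
\end{equation}

(a) Take $t\le m$ and $b=\lfloor n/m\rfloor\ge n/(2m)$. Then $\varepsilon b\le1$. Given $\Pi$ and all other signs, the odds of $\omega_{ij}=1$ lie in $[1/e,e]$, so its variance is at least $3/4$. Hence $v^\top\Sigma v\ge\frac34v_j^2$ for all $v$ and $j$. Every pivot in the Gaussian elimination of $\Sigma$ is therefore at least $3/4$, and $\det\Sigma\ge(3/4)^t$. By the AM--GM inequality, $\tr(Q\Sigma Q^\top)\ge\frac34t|\det Q|^{2/t}$. Now apply \eqref{eq:post}. In particular, $\alpha>0$.

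(b) Let $\lambda=65r\alpha/(n\sqrt k)$. Among square submatrices of size $0\le t\le2r$, choose $Q=W_{I,J}$ maximizing $|\det Q|/\lambda^t$, where the empty determinant is $1$. We claim that $t<r$.

Suppose $t\ge r$. By maximality and Jacobi's identity for complementary minors, every $a\times a$ minor of $Q^{-1}$ has magnitude at most $\lambda^{-a}$. For $a=\lceil t/2\rceil$, Cauchy--Binet gives $\sigma_a(Q^{-1})\le\binom ta^{1/a}/\lambda\le4/\lambda$. So $Q^\top Q\succeq\lambda^2P/16$ for an orthogonal projection $P$ of rank at least $t/2$.

Take $b=\lfloor n/t\rfloor\ge n/(4r)$. The matrix $\mathrm{Id}-\Sigma=\frac1k\sum_i\mathrm{Cov}(\E[\omega_i\mid\Pi])$ is positive semidefinite. By Pinsker's inequality, independence of the signs and \eqref{eq:entropy}, its trace is at most
\[
\frac2k\sum_{i,j}\mathsf I(\omega_{ij};R,M_i)\le\frac2k\sum_i\mathsf H(M_i)\le5\bar s\le t/4.
\]
Thus $\tr(P\Sigma)\ge t/4$. Now \eqref{eq:post} gives $\alpha\ge\sqrt k\,b\lambda/16\ge65\alpha/64$, a contradiction.

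Set $L=W_{\cdot,J}Q^{-1}W_{I,\cdot}$, or $L=0$ if $t=0$. It has rank $t<r$ and zero first column. The matrix $W-L$ vanishes on the rows $I$ and the columns $J$. By the Schur complement formula, each of its other $a\times a$ minors is, up to sign, a $(t+a)\times(t+a)$ minor of $W$ divided by $\det Q$. For $a\le r$, maximality bounds its magnitude by $\lambda^a$.
\end{proof}

\subsubsection{Information in Short Private Messages}
Fix a distribution $\mu$ and integers $t,b\ge1$ with $tb\le n$. Let party $i$ draw $X_{i1},\dots,X_{it}$ independently from $\mu$, hold $b$ copies of each, and fill up with dummies. For a one-way protocol and $j$ in the support of $\mu$, define
\[
g_{il}(j)=\frac{\Pr[X_{il}=j\mid R,M_i]}{\mu_j}-1,\qquad \mathcal J=\sum_{i,l}\E\|g_{il}\|_\mu^2.
\]
Without privacy, $\mathcal J$ can be exponential in the message length. Privacy makes it essentially linear, and this is the source of $T_3$.

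\begin{lemma}\label{lem:info}
Suppose the protocol has cost at most $ks$, with $s\ge1/k$.
\begin{enumerate}
\item[(a)] If $t=1$ and $|g_{i1}(j)|\le\gamma$ always, then $\mathcal J\le2\gamma^2ks$.
\item[(b)] If it is $2\varepsilon$-MDP, $t=\lfloor m\rfloor$ and $b=\lfloor n/m\rfloor$, then $\mathcal J=O(k\rho^2\min\{m,s\log2k\})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $i$ and $R$, and let $\pi$ be the probability that $M_i$ is nonempty. Nonempty messages contribute at most $\gamma^2\pi$. Since $\E[g_{i1}(j)\mid R]=0$, on the empty message we have $(1-\pi)|g_{i1}(j)|\le\gamma\pi$. So it also contributes at most $\gamma^2\pi$. Finally $\pi\le\E[|M_i|\mid R]$.

(b) As $\varepsilon b\le\rho$, group privacy gives $e^{-2\rho}\le1+g_{il}(j)\le e^{2\rho}$. Hence $|g_{il}(j)|=O(\rho)$ and $\mathcal J=O(k\rho^2m)$. If $\rho<1$, then $t=1$ and (a) applies. If $\rho=1$, use $g^2=O((1+g)\ln(1+g)-g)$ on $[-1,e^2]$ to get $\E\|g_{il}\|_\mu^2=O(\mathsf I(X_{il};R,M_i))$. By independence, the sum over $l$ is $O(\mathsf H(M_i))$. Now apply \eqref{eq:entropy}.
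\end{proof}

\begin{lemma}\label{lem:test}
Suppose a one-way protocol answers a matrix $B$ with error $\alpha$, and $\mathcal J\le\kappa t$. Let $\nu$ be a distribution on queries. Let $\delta_q$ be vectors supported on the support of $\mu$, each with coordinate sum zero, such that for all $q$ and $f$,
\begin{equation}\label{eq:cond}
|\ip{\delta_q}f|\le\|f\|_{\mu,t},\qquad \E_{q\sim\nu}\ip{\delta_q}f^2\le\|f\|_\mu^2/\kappa.
\end{equation}
Then $\E_{q\sim\nu}|\ip{\delta_q}{B_q}|=O\big(\alpha/(kb)+\|B\|_{\mu,t}/\sqrt k\big)$.
\end{lemma}
\begin{proof}
Fix $q$ and let $a=\|B\|_{\mu,t}$. We construct two input distributions whose difference is exactly linear in $\delta_q$. For $X\sim\mu^{\otimes t}$, put
\[
\phi(X)=\frac1t\sum_{l=1}^t\frac{\delta_q(X_l)}{\mu(X_l)},\qquad F(X)=\sum_{l=1}^t\big(B_q(X_l)-\ip{B_q}\mu\big).
\]
Then $\E\phi=0$ and $\E[\phi F]=\ip{\delta_q}{B_q}$. The summands of $F$ are independent, centered and bounded by $2a$, with total variance at most $a^2$. So $\E F^2\le a^2$, $\E F^4\le7a^4$ and $\E[F^2\mid X_l]\le5a^2$.

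The dual ball of a maximum of two norms is the convex hull of their dual balls. The first condition in \eqref{eq:cond} therefore gives $\delta_q=\delta'+\delta''$ on the support of $\mu$, with $\sum_j\delta'(j)^2/\mu_j\le t$ and $\|\delta''\|_1\le1$. Move a multiple of $\mu$ from one part to the other so that both have sum zero. The first bound is preserved and the second becomes $2$. For the corresponding split $\phi=\phi'+\phi''$ we have $\E\phi'^2\le1$, $\E|\phi''|\le2$ and $\E[|\phi''|F^2]\le10a^2$. With Cauchy--Schwarz for $\phi'$, this gives
\[
\E|\phi|\le3,\qquad \E[|\phi|F^2]\le13a^2.
\]
For $0<\theta\le1/6$, let $P^\pm$ be the distribution with density $1+\theta(|\phi|-\E|\phi|\pm\phi)$ relative to $\mu^{\otimes t}$. Both densities are at least $1/2$. The means of $F$ under $P^+$ and $P^-$ differ by $2\theta\ip{\delta_q}{B_q}$, and both second moments are $O(a^2)$.

Compare the experiment in which all parties draw independently from $P^+$ with the one in which they draw from $P^-$. Given $R$, let $p_i^\pm$ be the two laws of $M_i$, and let $p_i$ be its law under $\mu^{\otimes t}$. Then $p_i^-\ge p_i/2$, and
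\[
\frac{p_i^+-p_i^-}{p_i}=2\theta\,\E[\phi\mid R,M_i]=\frac{2\theta}t\sum_l\ip{\delta_q}{g_{il}}.
\]
Bound the KL divergence of each message by its $\chi^2$ divergence, and sum over the parties. The KL divergence between the two transcripts is at most $8\theta^2K_q$, where $K_q=\frac1t\sum_{i,l}\E\ip{\delta_q}{g_{il}}^2$. The law of $g_{il}$ does not depend on $q$, so \eqref{eq:cond} gives $\E_\nu K_q\le\mathcal J/(\kappa t)\le1$.

Choose $\theta=1/(6\sqrt{1+K_q})$. By Pinsker's inequality, the transcripts have total variation distance at most $1/3$. In each experiment, with probability at least $3/4$, the estimate of query $q$ is within $2\alpha+O(ab\sqrt k)$ of the mean of the true answer. These two intervals must therefore intersect, so
\[
2\theta kb\,|\ip{\delta_q}{B_q}|=O(\alpha+ab\sqrt k).
\]
Divide by $\theta kb$ and average over $q$, using $\E_\nu\sqrt{1+K_q}\le\sqrt2$.
\end{proof}

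\subsubsection{The Characterization}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every workload $W$, all $k,n\ge1$, $0<\varepsilon\le1$ and $s>0$. Some one-way $\varepsilon$-MDP protocol has cost $\tO(ks)$ and error $\tO(\Phi(s))$. Every one-way $\varepsilon$-MDP protocol of cost at most $ks$ has error $\tilde\Omega(\Phi(Cs))$.
\end{theorem}
\begin{proof}
Sending nothing gives error at most $kn\|W\|_\infty$, which equals $\Phi(s)$ when $s<1/k$. Together with Theorem~\ref{thm:upper}, applied at $\min\{s,m\}$, this proves the upper bound.

Now take a protocol of cost at most $ks$ and error $\alpha$. Choose $q^*,j^*$ with $|W_{q^*j^*}|=\|W\|_\infty$. If $ks\le1/4$, then on every input all parties are silent with probability at least $3/4$. The all-dummy and all-$j^*$ inputs then give transcripts at total variation distance at most $1/2$. So $\alpha=\Omega(kn\|W\|_\infty)$ and we are done. Otherwise, after increasing $s$ by a factor of at most $4$, we may assume $s\ge1/k$.

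\emph{Step 1: the terms $T_1$ and $T_2$.} We find $s_0=O(s)$ with $\min\{s,m\}\le s_0\le m$, and $L$ of rank at most $s_0$ with zero first column, such that $T_1+T_2=\tO(\alpha)$. From here on, the terms \eqref{eq:terms} are evaluated at $s_0$ and $L$. Let $c_0<1$ be a small absolute constant and let $r=\lceil20\bar s\rceil$.

If $s\le c_0$, take $s_0=s$ and $L=0$. Let $\mu$ be uniform on $\{1,j^*\}$, with $t=1$ and $b=n$. Then $|g_{i1}|\le1$, so $\mathcal J\le\kappa:=2ks$ by Lemma~\ref{lem:info}(a). Let $\nu$ be concentrated on $q^*$, and let $\delta_{q^*}$ have entries $\pm1/(2\sqrt\kappa)$ at $j^*$ and $1$. Lemma~\ref{lem:test} gives
\[
\|W\|_\infty/\sqrt{ks}=O\big(\alpha/(kn)+\|W\|_\infty/\sqrt k\big).
\]
For small enough $c_0$ the last term is absorbed, and $T_2=n\sqrt{k/s}\,\|W\|_\infty=O(\alpha)$.

If $s>c_0$ and $r\le m/2$, take $s_0=r$ and $L$ from Lemma~\ref{lem:lowrank}(b). Lemma~\ref{lem:det}(a) gives $T_2=\tO(\alpha)$. Here $1/\varepsilon=n/m$, so Lemma~\ref{lem:det}(b) and both parts of Lemma~\ref{lem:lowrank} give $T_1=\tO(\alpha)$.

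If $s>c_0$ and $r>m/2$, take $s_0=m$ and $L=0$. Lemmas~\ref{lem:lowrank}(a) and~\ref{lem:det}(a) give $T_2=\tO(\alpha)$.

\emph{Step 2: a witness for $T_3$.} Let $A=W-L$, $t=\lfloor m\rfloor$, $b=\lfloor n/m\rfloor$ and $\kappa=k\rho^2s_0/m$. Let $\mu^0$ attain the maximum in $\Gamma_{\kappa,t}(A)$. Lemma~\ref{lem:witness} with $N=\|\cdot\|_{\mu^0,t}$ gives $\nu$, $\mu'$ and vectors $\delta_q^0$. Let $\mu$ be the average of $\mu^0$, $\mu'$ and the point mass on the dummy. Define $\delta_q$ by
\[
\ip{\delta_q}f=\tfrac14\ip{\delta_q^0}{f-f_1\mathbf 1}\qquad\text{for all }f.
\]
These vectors have sum zero and are supported on the support of $\mu$. Both $\|f-f_1\mathbf1\|_{\mu^0}$ and $\|f-f_1\mathbf1\|_{\mu'}$ are at most $2\sqrt3\|f\|_\mu$, so \eqref{eq:cond} holds. Since the first column of $A$ is zero, $\E_\nu\ip{\delta_q}{A_q}=\Gamma_{\kappa,t}(A)/8$. Thus
\begin{equation}\label{eq:t3}
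T_3=O\Big(\frac{kn}m\,\E_\nu\ip{\delta_q}{A_q}\Big).
\end{equation}

\emph{Step 3: reducing the sampling fluctuation.} The term $\|A\|_{\mu,t}$ in Lemma~\ref{lem:test} could be too large. We use our own protocol to subtract the part responsible for it. Let $G=\Gamma_{1,\bar s_0}(A)$, and split $A=S+B$ with $\gamma_2(S)+\|B\|_{\mu,\bar s_0}\le G$. If $\rho<1$, then $\bar s_0=1$ and $G=\|A\|_\infty$, and we choose $S=0$. In both cases, $s_0\le\bar s_0\le m$ gives
\begin{equation}\label{eq:small}
\frac{kn}m\cdot\frac{\gamma_2(S)}{\sqrt\kappa}\le T_2,\qquad
\frac{kn}m\cdot\frac{\|B\|_{\mu,t}}{\sqrt k}\le n\sqrt{\frac k{m\bar s_0}}\,G\le T_2.
\end{equation}
Apply Theorem~\ref{thm:upper} to the matrix $L+S$, with parameter $s_0$ and low-rank part $L$. By $\gamma_2(S)\le G$ and \eqref{eq:small}, the resulting protocol has error $\tO(T_1+T_2)=\tO(\alpha)$. Run it alongside the given protocol and subtract the answers. This is a one-way $2\varepsilon$-MDP protocol for $B$, with error $\tO(\alpha)$ and cost $\tO(k(s+s_0))$.

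Since $\min\{s,m\}\le s_0$, Lemma~\ref{lem:info}(b) gives $\mathcal J\le\Lambda\kappa t$ for this protocol, where $1\le\Lambda=\tO(1)$. Apply Lemma~\ref{lem:test} with $\Lambda\kappa$ and $\delta_q/\sqrt\Lambda$. By \eqref{eq:small},
\[
\frac{kn}m\,\E_\nu|\ip{\delta_q}{B_q}|=\tO(\alpha+T_2)=\tO(\alpha).
\]
Finally, take an optimal factorization $S=UV$, and let $V_a$ be the rows of $V$. By Cauchy--Schwarz and \eqref{eq:cond},
\[
\E_\nu|\ip{\delta_q}{S_q}|\le\gamma_2(S)\Big(\sum_a\E_\nu\ip{\delta_q}{V_a}^2\Big)^{1/2}\le\gamma_2(S)\Big(\frac1\kappa\sum_a\|V_a\|_\mu^2\Big)^{1/2}\le\frac{\gamma_2(S)}{\sqrt\kappa}.
\]
With \eqref{eq:t3} and \eqref{eq:small}, we get $T_3=\tO(\alpha)$. Hence $\Phi(Cs)\le\Phi(s_0)=\tO(\alpha)$.
\end{proof}

Formula \eqref{eq:unlimited} follows by Lemma~\ref{lem:phi}(b).

\paragraph{High-probability Guarantees.} Run $O(\log(2d/\beta))$ copies of the protocol, dividing $\varepsilon$ among them, and take coordinatewise medians. By Lemma~\ref{lem:phi}(c), all queries are then within $\tO(\Phi(s))$ with probability $1-\beta$, where the hidden factors now also depend on $\log(1/\beta)$. Conversely, suppose each query is within $\alpha$ with probability $1-\beta$. Clipping the estimates gives error at most $\alpha+2kn\|W\|_\infty\sqrt\beta$. Since $\Phi\ge\|W\|_\infty$, the lower bound also applies to $\alpha$ once $\beta$ is a small enough inverse polynomial in $kndu$.

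\subsection{Two Examples}
Suppose $\nu$ and $\mu$ are supported on $h$ rows and $h$ columns. By Lemma~\ref{lem:dual} and Cauchy--Schwarz, every split $A=S+B$ satisfies
\begin{equation}\label{eq:trace}
\|A^{\nu,\mu}\|_{\tr}\le\gamma_2(S)+\sqrt h\,\max_q\|B_q\|_\mu.
\end{equation}

\paragraph{Hadamard Queries.} Let $W$ be a $d\times d$ Hadamard matrix with a dummy column added, and let $\rank L\le d/2$. Take $\nu$ and $\mu$ uniform on the rows and the non-dummy columns. Then $(W-L)^{\nu,\mu}$ has at least $d/2$ singular values that are at least $1/\sqrt d$. By \eqref{eq:trace},
\[
\Gamma_{\kappa,t}(W-L)\ge\tfrac12\min\{\sqrt{d/\kappa},\sqrt t\}.
\]
The choice $L=0$ matches this up to a factor of $2$, since $\gamma_2(W)\le\sqrt d$. Substituting into \eqref{eq:terms} gives the following.

\begin{corollary}
Let $\varepsilon\le1$ and $1\le s\le\min\{\varepsilon n,cd\}$, for a small absolute constant $c$. For Hadamard queries, the error \eqref{eq:had} is achievable at cost $\tO(ks)$, and is necessary for one-way $\varepsilon$-MDP protocols of cost $ks$.
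\end{corollary}

\paragraph{Point Queries.} Let $W$ be the identity on the non-dummy items, with $u>2n$. We claim that for all $s>0$,
\begin{equation}\label{eq:point}
\Phi(s)=\Theta\left(\min\left\{kn,\ n\sqrt{\frac k{s\bar s}}+\frac1\varepsilon\sqrt{\frac{k\bar s}s}\right\}\right).
\end{equation}
The right side is constant up to a factor of $2$ for $s\ge m$, so assume $s\le m$. Let $\rank L\le s$. Take $\nu$ and $\mu$ uniform on the same $h=2\lceil\bar s\rceil$ non-dummy items. Then $(W-L)^{\nu,\mu}$ has at least $h/2$ singular values that are at least $1/h$. So \eqref{eq:trace} gives $\Gamma_{1,\bar s}(W-L)\ge\frac12\Gamma_{1,h}(W-L)\ge\frac14$.

Hence $T_2$ is at least a quarter of the first summand in \eqref{eq:point}. If $\rho=1$, that summand dominates the second. If $\rho<1$, then $m=\bar s=1$ and $T_3\ge\frac14\min\{kn,\sqrt{k/s}/\varepsilon\}$. For the matching upper bound, take $L=0$ and use $\gamma_2(W)=1$.

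\section{Streaming Protocols}
In each of $n$ synchronous steps, every party receives an item and may send a message. After each step, the aggregator estimates $W$ on all items received so far. The streams are fixed in advance. For every public string, the whole sequence of messages of a party, including their timing, must be $\varepsilon$-DP under replacement of the item at one step. The cost counts all bits sent, and the error is also maximized over time steps.

\subsection{General Workloads}
\paragraph{Algorithm on Each Party.} Let $h=1+\lfloor\log_2n\rfloor$. For each power of two $\ell\le n$, cut time into consecutive blocks of length $\ell$. When a block is complete, run the protocol of Theorem~\ref{thm:main} on it, with parameters $\varepsilon/h$ and $s\ell/n$.

\paragraph{Algorithm on Aggregator.} Write the current prefix as a disjoint union of at most $h$ complete blocks, and add their estimates.

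\paragraph{Privacy, Communication and Accuracy.} An item lies in at most $h$ blocks, so the protocol is $\varepsilon$-MDP. The blocks of each length cost $\tO(ks)$ in total. By Lemma~\ref{lem:phi}(c) and the triangle inequality, the error is $\tO(\Psi(s))$, with $\Psi$ as in \eqref{eq:psi}.

\paragraph{A Lower Bound.} Take a streaming protocol of cost at most $ks$ and error $\alpha$, and fix $\ell\le n$. Fill the $\lfloor n/\ell\rfloor$ complete blocks of length $\ell$ in order. For each block, choose the inputs that maximize the expected communication during it, given the inputs already chosen. These maxima sum to at most $ks$. So there are a block and a fixed input prefix before it such that the block costs at most $2ks\ell/n$ on every input.

We turn this block into a one-shot protocol for $\ell$ items. Its public string consists of $R$ and a sample of all messages sent on the fixed prefix. Each party arranges its items in a private uniformly random order. It then samples its messages for the block from their conditional law, given $R$ and its own earlier messages. The law of the earlier messages does not depend on the items of the block, so this conditional law is $\varepsilon$-DP. Random orderings of neighboring multisets can be coupled to differ in one position, so the one-shot protocol is $\varepsilon$-MDP.

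Attaching timestamps multiplies the cost by $O(\log2n)$. The aggregator computes the streaming estimate at the end of the block and subtracts the known answer on the prefix. Its error is at most $\alpha$. Applying Theorem~\ref{thm:main} for each $\ell$ gives the following.

\begin{theorem}\label{thm:stream}
There is an absolute constant $C$ such that the following holds for every workload $W$, all $k,n\ge1$, $0<\varepsilon\le1$ and $s>0$. Some one-way $\varepsilon$-MDP streaming protocol has cost $\tO(ks)$ and error $\tO(\Psi(s))$. Every such protocol of cost at most $ks$ has error $\tilde\Omega(\Psi(Cs\log2n))$.
\end{theorem}

\subsection{Frequency Estimation}
Consider point queries with $u>2n$, $1\le s\le n$ and $\varepsilon n\sqrt k\ge1$. Write $b=n/s$. By \eqref{eq:point}, up to constant factors,
\[
\Phi_\ell(\ell/b)=\begin{cases}
\min\{k\ell,\ b\sqrt k+\sqrt k/\varepsilon\},&\ell\ge b,\\[2pt]
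\min\{k\ell,\ \sqrt{kb\ell}+\sqrt{kb/\ell}/\varepsilon\},&\ell\le b.
\end{cases}
\]
Restricting $\ell$ to powers of two affects the maximum by only a constant factor. The first line is largest at $\ell=n$, where it is $\Theta(b\sqrt k+\sqrt k/\varepsilon)$. This absorbs the term $\sqrt{kb\ell}$ of the second line. What remains is
\[
\max_{1\le\ell\le b}\min\{k\ell,\ \sqrt{kb/\ell}/\varepsilon\}=\min\{kb,\ (k^2b/\varepsilon^2)^{1/3},\ \sqrt{kb}/\varepsilon\}.
\]
The middle term equals $(kb)^{1/3}(\sqrt k/\varepsilon)^{2/3}$. If it exceeds $kb$, it is at most $\sqrt k/\varepsilon$, so $kb$ can be dropped from the minimum. Finally, \eqref{eq:point} shows that $\Psi(as)=\Omega(\Psi(s)/a)$ for $a\ge1$, so the slack in the budget in Theorem~\ref{thm:stream} costs only a logarithmic factor.

\begin{corollary}
Let $\varepsilon\le1$, $u>2n$, $1\le s\le n$ and $\varepsilon n\sqrt k\ge1$. For streaming frequency estimation, the error \eqref{eq:streamfreq} is achievable at cost $\tO(ks)$, and is necessary for one-way $\varepsilon$-MDP protocols of cost $ks$.
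\end{corollary}

\paragraph{Comparison with Huang et al.} The protocol of \cite{HQYC} samples single items within an epoch of length $b$. Ours samples blocks of every dyadic length, and ignores those that are too short to be worth their noise. The third term of \eqref{eq:streamfreq} arises at the length where ignoring a block and reporting it privately are equally costly.

\end{document}
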